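# Nuclear Norm Regularization for Blind Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser can be trained on noisy data alone by asking it to reproduce its input while penalizing the nuclear norm of its Jacobian. Scarvelis and Solomon proposed this for white Gaussian noise of known variance and conjectured that it works for data on a manifold. We ask what the same objective learns when the noise is unknown. We prove that it handles every noise with a Stein kernel bounded by the regularization weight $\sigma^2$, including noise that is at once correlated, non-Gaussian and signal-dependent. For every signal distribution with finite variance and every $\varepsilon>0$, its mean squared error is at most $16/3+4/\varepsilon$ times the Bayes error under white Gaussian noise of standard deviation $(1+\varepsilon)\sigma$. No denoiser, even a supervised one, improves on the order $1/\varepsilon$. The condition on the noise is necessary for this objective, and up to constants no other orthogonally invariant norm has the same guarantee. A variant handles all sub-Gaussian noise. We deduce a quantitative form of the manifold conjecture and a finite-sample bound.

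## 1 Introduction

A learner who never sees a clean signal needs some other way to tell signal from noise. The usual options are to specify the noise distribution, to restrict it to a parametric family, or to assume that it is independent across pixels. Noise that has passed through a nonlinear imaging pipeline may fit none of these.

Is it enough to know an upper bound on the strength of the noise? We study this question through the objective of Scarvelis and Solomon [2024]. Given the distribution of a noisy signal $Y\in\mathbb R^n$, they minimize

$$
L(f)=\mathbb E\Big[\tfrac12\|f(Y)-Y\|^2+\sigma^2\|Jf[Y]\|_*\Big],\tag{1}
$$

where $Jf$ is the Jacobian and $\|\cdot\|_*$ is the sum of singular values. They read the penalty as a low-rank prior on the signal, and they take $\sigma^2$ to be the variance of white Gaussian noise.

The penalty can also be read as a statement about the noise. Under Gaussian noise with covariance $\Sigma$, Stein's unbiased risk estimate (SURE) corrects the reconstruction error by $\langle\Sigma,Jf[Y]\rangle$. Since

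$$
\sigma^2\|Jf[y]\|_*=\max_{\|\tau\|_{\rm op}\le\sigma^2}\langle\tau,Jf[y]\rangle,
$$

the objective (1) is SURE against an adversary who picks a new matrix at every point. This protects against fitting many kinds of noise. The danger is that so pessimistic an objective also erases the signal.

This work shows that the pessimism costs only a constant factor and a slight increase in the noise level, for every signal distribution and in every dimension. We complement this result with converse statements about the constant, the noise and the norm. **Given only the distribution of the noisy data and one number, Jacobian nuclear norm regularization competes with a denoiser that knows the signal distribution and faces white noise.**

## 2 Related work

**Jacobian nuclear norm regularization.** Scarvelis and Solomon [2024] show that the minimizer of (1) over linear maps performs singular value shrinkage. They conjecture that the nonlinear problem denoises manifold-supported data, and they support this with experiments under white Gaussian noise. They also replace the nuclear norm by two Frobenius penalties on a factorization $f=g\circ h$. We return to that form in Section 5, using only the elementary direction of their equivalence.

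**Denoising without clean data.** SURE [Stein, 1981] and Noise2Score [Kim and Ye, 2021] recover the posterior mean when the noise model is known. Ghosh et al. [2025] give finite-sample guarantees for SURE training. Noise2Self [Batson and Royer, 2019] needs no model but requires independence across groups of pixels.

The closest method to ours is UNSURE [Tachella et al., 2024]. It maximizes SURE over a finite-dimensional family of noise parameters, and its risk is known exactly for white Gaussian noise of unknown level. Its adversary chooses one parameter for the whole dataset, whereas ours chooses a bounded matrix at each point. Monroy et al. [2026] approach unknown noise by learning a recorruption, and Tachella and Davies [2026] survey the area. We know of no earlier method that learns from single noisy observations and has a dimension-free comparison with the Gaussian Bayes risk for all priors under unknown, dependent, non-Gaussian noise.

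**Stein kernels and Gaussian comparison.** Fathi et al. [2022] use Stein kernels to control the bias of SURE under non-Gaussian noise. The kernel of a function of a Gaussian vector goes back to Chatterjee [2009], and our comparison lemma is the interpolation argument of Nourdin et al. [2014]. Our sub-Gaussian extension uses the convex comparison theorem of van Handel [2025].

**Oracle inequalities and exponential weights.** Dominating the noise by the dual norm of the penalty is standard in low-rank estimation [Koltchinskii et al., 2011]. We compare the minimizer of (1) with an exponentially weighted estimator [Leung and Barron, 2006; Dalalyan, 2022]. The usual bounds for that estimator contain a relative entropy term that can exceed the Bayes risk by an unbounded factor. We avoid it by localizing in the manner of Catoni [2007]. We then use information bounds of Haussler and Opper [1997] and the I-MMSE identity of Guo et al. [2005].

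## 3 Method

We first define the denoiser and the class of noises. We then state the main theorem and extend it to sub-Gaussian noise. Complete proofs are in Appendix A.

### 3.1 Preliminaries

The signal $X\in\mathbb R^n$ has law $\pi$ with $\mathbb E\|X\|^2<\infty$, and we observe $Y=X+\xi$. The letters $G$ and $G'$ denote standard Gaussian vectors independent of each other and of everything else. Write

$$
\operatorname{risk}(f)=\mathbb E\|f(Y)-X\|^2,\qquad
\operatorname{mmse}(t)=\mathbb E\big\|X-\mathbb E[X\mid X+tG]\big\|^2 .
$$

The function $\operatorname{mmse}$ is nondecreasing and depends only on $\pi$.

Let $\mathcal F$ be the set of $C^1$ maps $\mathbb R^n\to\mathbb R^n$ with bounded Jacobian. Let $\mathcal F_0\subset\mathcal F$ consist of those that are gradients of convex functions. Because $L$ is strongly convex, all of its minimizing sequences in $\mathcal F$ converge to the same limit in $L^2(\text{law of }Y)$; see Appendix A.2. We call this limit the *nuclear norm denoiser* $f_\sigma$. It depends only on $\sigma$ and the law of $Y$.

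A law $\nu$ with finite second moment is **$\sigma$-admissible** if $\xi\sim\nu$ satisfies

$$
\mathbb E\langle\xi,f(\xi)\rangle\le\sigma^2\,\mathbb E\|Jf[\xi]\|_*\qquad\text{for all }f\in\mathcal F.\tag{2}
$$

The *noise* is $\sigma$-admissible if the conditional law of $\xi$ given $X$ is almost surely $\sigma$-admissible. This law may depend on $X$ in any way. Testing (2) with constants and with the identity gives $\mathbb E[\xi\mid X]=0$ and $\mathbb E\|\xi\|^2\le n\sigma^2$.

A *Stein kernel* for $\nu$ is a matrix field $\tau$, not necessarily symmetric, with $\mathbb E\langle\xi,f(\xi)\rangle=\mathbb E\langle\tau(\xi),Jf[\xi]\rangle$ for all $f\in\mathcal F$.

**Proposition 3.1.** *A law is $\sigma$-admissible if and only if it has a Stein kernel with $\|\tau\|_{\rm op}\le\sigma^2$ almost everywhere. If $T:\mathbb R^m\to\mathbb R^n$ is $\sigma$-Lipschitz, then the law of $T(G)-\mathbb ET(G)$ is $\sigma$-admissible. Mixtures of $\sigma$-admissible laws are $\sigma$-admissible.*

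The class therefore includes:

- Gaussian noise with any covariance $\Sigma\preceq\sigma^2I$, where $\Sigma$ may depend on the signal and on hidden variables;
- uniform noise on $[-a,a]^n$, with $\sigma=a\sqrt{2/\pi}$;
- centered noise with density $e^{-V}$ and $\nabla^2V\succeq\sigma^{-2}I$, which is a $\sigma$-Lipschitz image of $G$ [Caffarelli, 2000].

### 3.2 The key result

**Our main contribution is the following guarantee.**

**Theorem 3.2.** *Let $X$ have any law with finite second moment, and let the noise be $\sigma$-admissible. Then for every $\varepsilon>0$,*

$$
\operatorname{risk}(f_\sigma)\le\Big(\frac{16}{3}+\frac4\varepsilon\Big)\operatorname{mmse}\big((1+\varepsilon)\sigma\big).\tag{3}
$$

*If $\xi=\sigma G$, then $f_\sigma(Y)=\mathbb E[X\mid Y]$.*

The denoiser does not depend on $\varepsilon$. The last statement explains why Scarvelis and Solomon observed nearly supervised performance. It follows quickly from Stein's identity and the classical fact that the posterior mean has a positive semidefinite Jacobian [Hatsell and Nolte, 1971]. The new content is (3).

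**Proof sketch.** For a nonzero finite measure $\rho$ with compact support and $b>0$, define the *softmax denoiser*

$$
\phi_{\rho,b}(y)=\int\theta\,\rho_y(d\theta),\qquad
\rho_y(d\theta)\propto e^{-b\|\theta-y\|^2/2}\rho(d\theta),\tag{4}
$$

where $\rho_y$ is normalized to have mass one. Let

$$
S(\rho,b)=\mathbb E\int\|\theta-X\|^2\rho_Y(d\theta)
$$

be the error of a sample from $\rho_Y$. The proof has three steps.

1. By admissibility, $2L(f)-\mathbb E\|\xi\|^2$ bounds the risk of every $f\in\mathcal F$. It therefore suffices to find one map with both small risk and small Jacobian nuclear norm.
2. The Jacobian of $\phi_{\rho,b}$ is $b$ times the covariance of $\rho_y$. The single quantity $S(\rho,b)$ thus controls both its risk and its nuclear norm.
3. We take $\rho=\pi$ and bound $S$ by a difference of two free energies. Each is convex in the noise, so we may replace the noise by $\sigma G$ in the first and by zero in the second. The result is at most a difference of Gaussian mutual informations, which is an integral of $\operatorname{mmse}$.

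### 3.3 Handling arbitrary sub-Gaussian noise

Nonzero noise with finitely many values is never admissible, because a map can be locally constant at each value. Two changes repair this: add Gaussian noise to the data, and minimize over $\mathcal F_0$.

We use the following theorem [van Handel, 2025, Theorem 1.1]. There is a universal constant $c$ such that, if $\zeta$ is centered and $\mathbb P(|\langle v,\zeta\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $v$ and all $t\geq 0$, then $\mathbb E\psi(\zeta)\le\mathbb E\psi(cG)$ for every convex $\psi$.

**Theorem 3.3.** *Suppose that $\mathbb E[e^{\langle u,\xi\rangle}\mid X]\le e^{\kappa^2\|u\|^2/2}$ for all $u$. Replace $Y$ by $Y+2c\kappa G'$, set $\sigma=\sqrt8\,c\kappa$, and minimize (1) over $\mathcal F_0$. The resulting denoiser satisfies (3).*

*The restriction to $\mathcal F_0$ cannot simply be dropped. For all $a\ge0$ and $\sigma>0$ there are a dimension $n$ and a noise with $\kappa=1$ such that $\xi+aG'$ is not $\sigma$-admissible.*

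## 4 Validation

We now test each part of Theorem 3.2 against a converse.

**The constant.** One might hope to take $\varepsilon=0$. However, an adversary can hide the identity of a cluster by withholding noise along the directions in which that cluster varies. This makes the order $1/\varepsilon$ unavoidable, even when the joint law of signal and noise is known.

**Theorem 4.1.** *For every $0<\varepsilon\le1/10$ there are a dimension $n$, a nondegenerate law $\pi$, and noise with conditional law $\mathcal N(0,\Sigma(X))$, $\Sigma(X)\preceq\sigma^2I$, such that every measurable $f$ satisfies*

$$
\operatorname{risk}(f)\ge\frac1{16\varepsilon}\operatorname{mmse}\big((1+\varepsilon)\sigma\big).
$$

Here nondegenerate means that $\pi$ is not a point mass, so the right side is positive.

**The noise and the norm.** Both are determined by the guarantee.

**Theorem 4.2.**

*(a) Let $\xi\sim\nu$ have finite second moment and be independent of $X$. The following are equivalent: (3) holds for every $\pi$; $f_\sigma=0$ when $X=0$; $\nu$ is $\sigma$-admissible.*

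*(b) Let $\Phi$ be a norm on $n\times n$ matrices that is invariant under left and right multiplication by orthogonal matrices. Define $f_\Phi$ by replacing $\sigma^2\|\cdot\|_*$ with $\Phi$ in (1). If $\operatorname{risk}(f_\Phi)\le C_1\operatorname{mmse}(C_2\sigma)$ for every $\pi$ and every $\sigma$-admissible noise, then*

$$
\sigma^2\|A\|_*\le\Phi(A)\le C_1C_2^2\,\sigma^2\|A\|_*\qquad\text{for all }A.
$$

By (a), if the objective erases a noise presented alone, then it satisfies (3) for that noise and every signal. By (b), any multiple of the Frobenius norm must have $C_1C_2^2\ge\sqrt n$.

**Other self-supervised objectives.** Let $X=0$, and let $\xi$ consist of $n/2$ independent pairs with law

$$
\tfrac12\mathcal N(0,\Sigma)+\tfrac12\mathcal N(0,\Sigma/4),\qquad
\Sigma=\frac{\sigma^2}{3}\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$

This noise is $\sigma$-admissible, so $f_\sigma$ has risk zero.

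The Gaussian versions of SURE, Noise2Score and UNSURE, including those for correlated noise, return $y+A\nabla\log p_Y(y)$ for a fixed matrix $A$. The pairs and their scores are centered, and different pairs are independent, so the off-diagonal blocks of $A$ only add risk. The least risk within a block is positive, since zero risk would make the score linear and the pair Gaussian. Pixelwise Noise2Self returns $\mathbb E[Y_i\mid Y_{-i}]$, which is nonzero because each pair is correlated. All of these methods thus have risk at least a constant times $n\sigma^2$.

## 5 Applications

**Manifold-supported data.** Say that a compactly supported law $\pi$ has *doubling dimension* at most $k$ if $\pi(B(x,2r))\le2^k\pi(B(x,r))$ for all $x$ in its support and all $r>0$. A density bounded above and below on a compact submanifold has this property. Its value of $k$ does not change when the manifold is included isometrically in a larger Euclidean space.

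**Corollary 5.1.** *If $\pi$ has doubling dimension at most $k$ and the noise is $\sigma$-admissible, then $\operatorname{risk}(f_\sigma)\le14\,k\sigma^2$.*

This is a quantitative form of the conjecture of Scarvelis and Solomon. It holds at every noise level and without their Gaussian assumption.

**The factorized penalty.** Scarvelis and Solomon avoid singular value decompositions by writing $f=g\circ h$ and penalizing

$$
\tfrac12\big(\|Jg[h(y)]\|_F^2+\|Jh[y]\|_F^2\big)\ \ge\ \|Jf[y]\|_* .
$$

Softmax denoisers attain equality through the square-root embedding of information geometry. Suppose $\rho$ has atoms $a_1,\dots,a_M$. Write $w_j(y)=\rho_y(\{a_j\})$ and $\phi=\phi_{\rho,b}$, and set

$$
h_j(y)=2\sqrt{w_j(y)/b},\qquad g(z)=\sum_jz_j^2a_j\big/\|z\|^2 .
$$

Then $g\circ h=\phi$. Since $\nabla w_j=bw_j(a_j-\phi)$ and $\|h\|^2=4/b$,

$$
\nabla h_j=\sqrt{bw_j}\,(a_j-\phi)=\partial_jg(h).
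$$

Both squared Frobenius norms therefore equal $b\operatorname{tr}\operatorname{Cov}(\rho_y)=\|J\phi[y]\|_*$.

Now let $\pi$ have $M$ atoms, and let $g\circ h\in\mathcal F$ be within $\delta$ of minimizing the factorized objective at latent dimension $M$. Then $L(g\circ h)\le L(\phi_{\pi,b})+\delta$ for every $b$. For $\sigma$-admissible noise, equations (6), (8) and (12) below give

$$
\operatorname{risk}(g\circ h)\le(8+6/\varepsilon)\operatorname{mmse}\big((1+\varepsilon)\sigma\big)+2\delta .
$$

**Learning from finitely many samples.** On a finite sample the class of maps must be restricted, since $\mathcal F$ contains maps that fit every point with zero Jacobian. Suppose $\|X\|\le D$ with $D\ge\sigma$, and suppose the support of $\pi$ is covered by $M\le(3D/\sigma)^n$ balls of radius $\sigma$.

Fix a $\sigma$-net of $B(0,D)$ with at most $(3D/\sigma)^n$ points. Let $\mathcal H$ consist of the softmax denoisers with $b=3/(8\sigma^2)$ and $\rho=\sum_{j=1}^Mm_j\delta_{a_j}$, where each $a_j$ lies in the net and $m_j\in\{1,\dots,M^2\}$. This class depends only on $n$, $D$, $M$ and $\sigma$.

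**Theorem 5.2.** *Let the noise be $\sigma$-admissible. Let $\hat f$ minimize over $\mathcal H$ the empirical version of (1) on $N$ independent copies of $Y$. For a universal constant $C$,*

$$
\mathbb E\operatorname{risk}(\hat f)\le C\left(\operatorname{mmse}(5\sigma)+\sigma^2+D^2\sqrt{\frac{nM\log(2M)\log(3D/\sigma)}{N}}\right).
$$

## 6 Conclusion

The Jacobian nuclear norm was introduced to express a prior on signals. It also bounds the correlation between a denoiser and any noise with a bounded Stein kernel. As a result, one objective denoises every signal distribution under a nonparametric class of noises, with a guarantee that is optimal in order.

The result has limits. It needs an upper bound $\sigma$, and it compares with white noise at that level, which may be much harder than the actual noise. Some such loss is unavoidable: the models $(X,\xi)=(\sigma G,0)$ and $(0,\sigma G)$ produce the same data and both have Bayes risk zero. Our theorems concern global minimizers with exact Jacobians. They do not cover gradient descent or finite-difference estimates of the penalty, and we do not claim that the sample size in Theorem 5.2 is optimal.

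## A Proofs

### A.1 Proof of Proposition 3.1

A Stein kernel bounded by $\sigma^2$ gives (2), because the operator norm is dual to the nuclear norm. Conversely, apply (2) to $\pm f$. This shows that $Jf\mapsto\mathbb E\langle\xi,f(\xi)\rangle$ is a well-defined linear functional of norm at most $\sigma^2$ on a subspace of $L^1(\nu;\|\cdot\|_*)$. A Hahn–Banach extension is represented by the required $\tau\in L^\infty(\nu;\|\cdot\|_{\rm op})$.

For the second claim, assume $\mathbb ET(G)=0$ and put $G_t=tG+\sqrt{1-t^2}\,G'$. The Gaussian covariance identity states that

$$
\operatorname{Cov}(u(G),v(G))=\int_0^1\mathbb E\langle\nabla u(G_t),\nabla v(G)\rangle\,dt
$$

for Lipschitz $u$ and $v$. Summing over coordinates gives

$$
\mathbb E\langle T(G),f(T(G))\rangle=\int_0^1\mathbb E\big\langle JT[G_t]\,JT[G]^\top,\ Jf[T(G)]\big\rangle\,dt\le\sigma^2\,\mathbb E\|Jf[T(G)]\|_* .
$$

Finally, (2) is linear in $\nu$, so it passes to mixtures. ∎

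### A.2 Proof of Theorem 3.2

For later use, let $\mathcal C$ be either $\mathcal F$ or $\mathcal F_0$. We minimize over $\mathcal C$, and we assume (2), conditionally on $X$, only for $f\in\mathcal C$. Both classes are convex, are invariant under translation of the argument, and contain the constants and the identity.

**The denoiser is well defined.** For $f,\phi\in\mathcal C$ and $0<t<1$,

$$
L((1-t)f+t\phi)\le(1-t)L(f)+tL(\phi)-\tfrac12t(1-t)\,\mathbb E\|f(Y)-\phi(Y)\|^2 .
$$

Taking $t=1/2$ shows that minimizing sequences are Cauchy and share one limit $f_\sigma$. Now let $f$ run through a minimizing sequence, divide by $t$, and let $t\to0$. This gives

$$
\mathbb E\|f_\sigma(Y)-\phi(Y)\|^2\le2L(\phi)-2\inf_{\mathcal C}L.\tag{5}
$$

**An oracle inequality.** Define

$$
\Delta(f)=\sigma^2\,\mathbb E\|Jf[Y]\|_*-\mathbb E\langle\xi,f(Y)\rangle .
$$

Applying (2) to $f(X+\cdot)$ conditionally on $X$ shows that $\Delta\ge0$ on $\mathcal C$. Expanding the square and using $\mathbb E\langle\xi,X\rangle=0$,

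$$
2L(f)=\operatorname{risk}(f)+2\Delta(f)+\mathbb E\|\xi\|^2.\tag{6}
$$

Along a minimizing sequence, this yields $2\inf L\ge\operatorname{risk}(f_\sigma)+\mathbb E\|\xi\|^2$. Together with (5), we obtain for every $\phi\in\mathcal C$

$$
\operatorname{risk}(f_\sigma)+\mathbb E\|f_\sigma(Y)-\phi(Y)\|^2\le\operatorname{risk}(\phi)+2\Delta(\phi).\tag{7}
$$

Write $R=\operatorname{risk}(f_\sigma)$ and $B=\operatorname{risk}(\phi)$. The second term on the left is at least $(\sqrt R-\sqrt B)^2$. Hence

$$
R\le\sqrt{RB}+\Delta(\phi)\le\tfrac14R+B+\Delta(\phi),
$$

so $R\le\frac43(B+\Delta(\phi))$.

**Inserting a softmax denoiser.** Take $\phi=\phi_{\rho,b}$ with $b\le\sigma^{-2}$. It is the gradient of the convex function

$$
y\mapsto b^{-1}\log\int e^{b\langle\theta,y\rangle-b\|\theta\|^2/2}\rho(d\theta).
$$

Its Jacobian $b\operatorname{Cov}(\rho_y)$ is bounded, so $\phi\in\mathcal F_0$. Since $\phi$ is monotone and $\mathbb E[\xi\mid X]=0$,

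$$
\mathbb E\langle\xi,\phi(Y)\rangle=\mathbb E\langle\xi,\phi(X+\xi)-\phi(X)\rangle\ge0 .
$$

Thus $\Delta(\phi)\le\mathbb E\operatorname{tr}\operatorname{Cov}(\rho_Y)$. The bias–variance decomposition under $\rho_Y$ now gives

$$
\operatorname{risk}(\phi)+\Delta(\phi)\le S(\rho,b),\qquad\text{and so}\qquad\operatorname{risk}(f_\sigma)\le\tfrac43S(\rho,b).\tag{8}
$$

**Comparing the noise with a Gaussian.**

**Lemma A.1.** *If (2) holds for all $f\in\mathcal F_0$, then $\mathbb E\psi(\xi)\le\mathbb E\psi(\sigma G)$ for every convex $\psi\in C^2$ with bounded Hessian. Moreover, $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.*

*Proof.* Let $V_t=\sqrt t\,\xi+\sigma\sqrt{1-t}\,G$. For $0<t<1$, Gaussian integration by parts gives

$$
\frac d{dt}\mathbb E\psi(V_t)=\frac1{2\sqrt t}\,\mathbb E\langle\xi,\nabla\psi(V_t)\rangle-\frac{\sigma^2}2\,\mathbb E\operatorname{tr}\nabla^2\psi(V_t).
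$$

For fixed $G$, the map $\xi\mapsto\nabla\psi(V_t)$ lies in $\mathcal F_0$. Its Jacobian has nuclear norm $\sqrt t\operatorname{tr}\nabla^2\psi(V_t)$. By (2), the derivative is nonpositive, which proves the first claim.

For the second, replace the exponential function on $[m,\infty)$ by its second-order Taylor polynomial at $m$. The result is convex, has bounded second derivative, and lies below the exponential. Apply the first claim and let $m\to\infty$ using Fatou's lemma. ∎

**A difference of free energies.** Assume for now that $X$ is bounded. Define

$$
\Lambda_x(u,s)=\log\int e^{\langle u,\theta-x\rangle-s\|\theta-x\|^2/2}\rho(d\theta),\qquad Z^\rho_x(s)=e^{\Lambda_x(0,s)} .
$$

The function $\Lambda_x$ is convex in $(u,s)$ and has bounded Hessian in $u$. The measure $\rho_{x+\xi}$ is proportional to the integrand at $(u,s)=(b\xi,b)$, so

$$
\partial_s\Lambda_x(b\xi,b)=-\tfrac12\int\|\theta-x\|^2\rho_{x+\xi}(d\theta).
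$$

For $0<s<b$, convexity in the second variable and then Jensen's inequality in the first give

$$
\frac{b-s}2\,S(\rho,b)\le\mathbb E\Lambda_X(b\xi,s)-\mathbb E\Lambda_X(b\xi,b)\le\mathbb E\Lambda_X(b\xi,s)-\mathbb E\log Z^\rho_X(b).\tag{9}
$$

**From free energies to mutual information.** Take $\rho=\pi$, and define

$$
I(s)=I(X;\sqrt sX+G),\qquad K(s)=-\mathbb E\log Z_X^\pi(s).
$$

Writing out the Gaussian likelihood ratio shows that $I(s)=-\mathbb E\Lambda_X(\sqrt s\,G,s)$. We need the known bounds [Haussler and Opper, 1997; Kolchinsky and Tracey, 2017]

$$
I(s)\le K(s)\le I(4s),\tag{10}
$$

whose proof we include. The first is Jensen's inequality in $G$.

For the second, let $p_x$ be the density of $\mathcal N(2\sqrt s\,x,I)$. Put $p=\int p_x\,\pi(dx)$, $q=\int\sqrt{p_x}\,\pi(dx)$ and $W=2\sqrt sX+G$. Since $\int\sqrt{p_xp_\theta}=e^{-s\|\theta-x\|^2/2}$,

$$
Z_x^\pi(s)=\mathbb E\Big[q(W)\big/\sqrt{p_x(W)}\ \Big|\ X=x\Big].
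$$

Also $I(4s)=\mathbb E\log(p_X(W)/p(W))$. Two applications of Jensen's inequality give

$$
K(s)-I(4s)\le\mathbb E\log\frac{p(W)}{q(W)\sqrt{p_X(W)}}\le\log\iint\frac{p(w)\sqrt{p_x(w)}}{q(w)}\,\pi(dx)\,dw=0 .
$$

This proves (10).

The I-MMSE identity [Guo et al., 2005] states that $I'(s)=\frac12\operatorname{mmse}(s^{-1/2})$ whenever $\mathbb E\|X\|^2<\infty$. By monotonicity of $\operatorname{mmse}$,

$$
I(s')-I(s)\le\tfrac12(s'-s)\operatorname{mmse}(s^{-1/2})\qquad\text{for }s<s'.\tag{11}
$$

Now choose

$$
b=\frac1{(1+\varepsilon)\sigma^2},\qquad s=b^2\sigma^2=\frac{b}{1+\varepsilon}.
$$

Lemma A.1, applied conditionally on $X$, gives

$$
\mathbb E\Lambda_X(b\xi,s)\le\mathbb E\Lambda_X(b\sigma G,s)=-I(s).
$$

By (9) and (10), $\frac{b-s}2S(\pi,b)\le I(4b)-I(s)$. Since $s^{-1/2}=(1+\varepsilon)\sigma$, inequality (11) yields

$$
S(\pi,b)\le\frac{4b-s}{b-s}\operatorname{mmse}\big((1+\varepsilon)\sigma\big)=\Big(4+\frac3\varepsilon\Big)\operatorname{mmse}\big((1+\varepsilon)\sigma\big).\tag{12}
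$$

With (8), this proves (3) for bounded $X$.

**Unbounded signals.** For large $r$, let $\pi^r$ be the law of $X$ conditioned on $E_r=\{\|X\|\le r\}$. The assumption on the noise is preserved by this conditioning. Using the posterior mean for $\pi$ as an estimator under $\pi^r$ shows that

$$
\mathbb P(E_r)\operatorname{mmse}_{\pi^r}(t)\le\operatorname{mmse}(t).
$$

Outside $E_r$, we have $\|\theta-X\|\le2\|X\|$ for every $\theta$ in the support of $\pi^r$. Applying (12) conditionally on $E_r$ therefore gives

$$
S(\pi^r,b)\le\Big(4+\frac3\varepsilon\Big)\operatorname{mmse}\big((1+\varepsilon)\sigma\big)+4\,\mathbb E\big[\|X\|^2\mathbf 1_{E_r^c}\big].
$$

Use (8) and let $r\to\infty$.

**White noise.** Suppose $\xi=\sigma G$. Stein's identity gives $\Delta(\phi)=0$ for every $\phi\in\mathcal F_0$, because $\|J\phi\|_*=\operatorname{tr}J\phi$ on that class. The map $\phi_{\pi^r,\sigma^{-2}}$ is the posterior mean for $\pi^r$, so its risk is at most $\operatorname{mmse}(\sigma)+o(1)$ as $r\to\infty$. By (7), $\operatorname{risk}(f_\sigma)\le\operatorname{mmse}(\sigma)$. The conditional expectation is the only function of $Y$ with this risk. ∎

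### A.3 Proof of Theorem 3.3

Put $a=c\kappa$ and $\xi'=\xi+2aG'$, and condition on $X$. By Appendix A.2 with $\mathcal C=\mathcal F_0$, it suffices to prove (2) for $\xi'$ and $f=\nabla\psi\in\mathcal F_0$.

The moment bound implies that $\xi/\kappa$ is centered and has the tails required by van Handel's theorem. That theorem and Jensen's inequality give

$$
\mathbb E\psi(2\xi)\le\mathbb E\psi(2aG')\le\mathbb E\psi(\xi').
$$

Since $2\xi-\xi'=\xi'-4aG'$, convexity gives

$$
\psi(2\xi)\ge\psi(\xi')+\langle\nabla\psi(\xi'),\,\xi'-4aG'\rangle .
$$

Taking expectations and integrating by parts in $G'$,

$$
\mathbb E\langle\xi',\nabla\psi(\xi')\rangle\le4a\,\mathbb E\langle G',\nabla\psi(\xi')\rangle=8a^2\,\mathbb E\operatorname{tr}\nabla^2\psi(\xi').
$$

This is (2) with $\sigma^2=8a^2$.

For the second statement, fix any $a\ge0$ and write $y=(y_1,y_\perp)\in\mathbb R\times\mathbb R^{n-1}$. Let $\xi$ equal $(1,0)$ or $(-1,G_\perp)$ with probability $1/2$ each. Its moment generating function is at most $\cosh(u_1)e^{\|u_\perp\|^2/2}\le e^{\|u\|^2/2}$.

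Let $\xi'=\xi+aG'$. As $n\to\infty$, the ratio $\|\xi'_\perp\|/\sqrt n$ converges in probability to $a$ in the first case and to $\sqrt{a^2+1}$ in the second. For a small $\delta>0$, fix a smooth function $\chi$ equal to $1$ on $[0,a+\delta]$ and to $0$ on $[\sqrt{a^2+1}-\delta,\infty)$. Set

$$
f(y)=\chi(\|y_\perp\|/\sqrt n)\,e_1 .
$$

Then $\mathbb E\langle\xi',f(\xi')\rangle\to1/2$, while $\|Jf\|_*\le\|\chi'\|_\infty/\sqrt n\to0$. So (2) fails for large $n$. ∎

### A.4 Proof of Theorem 4.1

By scaling, take $\sigma=1$. Fix $\varepsilon$, let $r\to\infty$, and set

$$
d=\lceil15\varepsilon r^2\rceil,\qquad M=\lceil e^{(1+\varepsilon)r^2/2}\rceil,\qquad n=M(1+d).
$$

Split $\mathbb R^n$ into $M$ blocks, each with one leading coordinate and $d$ trailing coordinates. Let $Q$ be uniform on $\{1,\dots,M\}$. The signal vanishes outside block $Q$ and equals $(r,U)$ in that block, where $U\sim\mathcal N(0,I_d)$ is independent of $Q$.

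The noise is zero in the trailing coordinates of block $Q$ and is independent standard Gaussian in all other coordinates. Since $Q$ is a function of $X$, this noise has the required form.

**The actual noise hides $Q$.** The $Md$ trailing coordinates of $Y$ are standard Gaussian. They are independent of $Q$ and of the leading coordinates $V=re_Q+G$. The posterior of $Q$ therefore has weights $w_j\propto e^{rV_j}$.

The least error in estimating the leading part $re_Q$ of $X$ is $r^2(1-\mathbb E\|w\|^2)=r^2(1-\mathbb Ew_Q)$. Moreover,

$$
w_Q\le\exp\Big(r\big(r+G_Q-\max_{j\ne Q}G_j\big)\Big),
$$

and $\max_{j\ne Q}G_j/r\to\sqrt{1+\varepsilon}$ in probability. Since $w_Q\le1$, we get $\mathbb Ew_Q\to0$. Thus every $f$ has $\operatorname{risk}(f)\ge(1-o(1))r^2$.

**Stronger white noise reveals $Q$.** Now observe $X+tG$ with $t=1+\varepsilon$. Put $u=t^{-2}$. Then $u\ge1-2\varepsilon$ and $u\ge1/1.21$, and the latter implies $u-\log(1+u)\ge0.22$.

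Let $\ell_j$ be the log-likelihood ratio of block $j$ for $Q=j$ against $Q\ne j$. Given $Q=j$, it has variance $ur^2+du^2/2=O(r^2)$ and mean

$$
\frac{ur^2}2+\frac d2\big(u-\log(1+u)\big)\ge(1+1.3\varepsilon)\frac{r^2}2 .
$$

Let $\gamma=(1+1.1\varepsilon)r^2/2$. Chebyshev's inequality gives $\mathbb P(\ell_Q\le\gamma)\to0$. Given $Q\ne j$, the variable $e^{\ell_j}$ has mean one, so

$$
\mathbb P\Big(\max_{j\ne Q}\ell_j>\gamma\Big)\le Me^{-\gamma}\to0 .
$$

Hence $\hat Q=\arg\max_j\ell_j$ equals $Q$ with probability tending to one. Estimate the leading coordinates by $re_{\hat Q}$ and the trailing coordinates by zero. This gives

$$
\operatorname{mmse}(t)\le d+2r^2\,\mathbb P(\hat Q\ne Q)=(15\varepsilon+o(1))r^2 .
$$

The theorem follows for large $r$. ∎

### A.5 Proof of Theorem 4.2

For any norm $\Phi$, let $L_\Phi$ be the corresponding objective. The denoiser $f_\Phi$ is well defined by the first step of Appendix A.2. We claim that

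$$
f_\Phi=0\quad\Longleftrightarrow\quad\mathbb E\langle Y,f(Y)\rangle\le\mathbb E\Phi(Jf[Y])\ \text{ for all }f\in\mathcal F.\tag{13}
$$

If the inequality holds, expanding the square shows that $0$ minimizes $L_\Phi$. Conversely, if a minimizing sequence tends to $0$, then $\inf L_\Phi\ge\frac12\mathbb E\|Y\|^2=L_\Phi(0)$. Dividing $L_\Phi(tf)-L_\Phi(0)\ge0$ by $t$ and letting $t\downarrow0$ gives the inequality.

*(a)* When $X=0$, the right side of (3) vanishes, so the first condition implies the second. The second implies the third by (13). The third implies the first by Theorem 3.2.

*(b)* Take $X=0$ and $\xi=\sigma G$. The hypothesis forces $f_\Phi=0$, so (13) with $f(y)=y$ gives $\Phi(I)\ge n\sigma^2$. Averaging over cyclic permutations of the singular values of $A$,

$$
\Phi(A)\ge\frac{\|A\|_*}{n}\,\Phi(I)\ge\sigma^2\|A\|_* .
$$

For the upper bound, let $\lambda=\Phi(e_1e_1^\top)$. The singular value decomposition and the triangle inequality give $\Phi(A)\le\lambda\|A\|_*$. Averaging $A$, $PA$, $AP$ and $PAP$ with $P=\operatorname{diag}(1,-1,\dots,-1)$ gives $\Phi(A)\ge\lambda|A_{11}|$.

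Now take $X\sim\mathcal N(0,\lambda e_1e_1^\top)$ and $\xi=0$. By Stein's identity,

$$
\mathbb E\langle Y,f(Y)\rangle=\lambda\,\mathbb E\,\partial_1f_1(Y)\le\mathbb E\Phi(Jf[Y]).
$$

So $f_\Phi=0$ by (13), and its risk is $\lambda$. The signal lies on a line, so $\operatorname{mmse}(t)\le t^2$. The hypothesis now gives $\lambda\le C_1C_2^2\sigma^2$. ∎

### A.6 Proof of Corollary 5.1

In (9), take $b=3/(8\sigma^2)$ and $s=b/4+b^2\sigma^2$, so that $b-s=9/(64\sigma^2)$. Concavity of the logarithm and the second part of Lemma A.1 give $\mathbb E\Lambda_X(b\xi,s)\le\mathbb E\log Z_X^\rho(b/4)$. Hence, for every $\rho$,

$$
S(\rho,b)\le\frac{128}9\,\sigma^2\;\mathbb E\log\frac{Z^\rho_X(b/4)}{Z^\rho_X(b)}.\tag{14}
$$

For $\rho=\pi$, the layer-cake formula reads

$$
Z_x^\pi(s)=\int_0^\infty\pi\big(B(x,r/\sqrt s)\big)\,re^{-r^2/2}\,dr .
$$

The doubling condition thus gives $Z_x^\pi(b/4)\le2^kZ_x^\pi(b)$. By (8) and (14),

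$$
\operatorname{risk}(f_\sigma)\le\frac{512\log2}{27}\,k\sigma^2\le14\,k\sigma^2.\qquad∎
$$

### A.7 Proof of Theorem 5.2

**The class contains a good denoiser.** Partition the support of $\pi$ into cells $E_1,\dots,E_M$, possibly empty, such that $E_j$ lies within distance $2\sigma$ of a net point $a_j$. Put

$$
p_j=\pi(E_j),\qquad m_j=\max\{1,\lceil M^2p_j\rceil\},\qquad\rho'=\sum_jp_j\delta_{a_j},\qquad\rho=M^{-2}\sum_jm_j\delta_{a_j}.
$$

Scaling a measure does not change its softmax denoiser, so $\phi=\phi_{\rho,b}$ belongs to $\mathcal H$. By construction, $Z^{\rho'}\le Z^\rho\le Z^{\rho'}+1/M$.

For $x\in E_j$, we have $Z_x^{\rho'}(b/4)\ge p_je^{-3/16}\ge p_j/2$. Jensen's inequality then gives

$$
\mathbb E\log\frac{Z_X^\rho(b/4)}{Z_X^{\rho'}(b/4)}\le\sum_{j:\,p_j>0}p_j\log\Big(1+\frac2{Mp_j}\Big)\le\log3 .
$$

For $\theta\in E_j$ and any $x$,

$$
\tfrac12\|\theta-x\|^2-4\sigma^2\le\|a_j-x\|^2\le2\|\theta-x\|^2+8\sigma^2 .
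$$

It follows that $Z_x^{\rho'}(b/4)\le e^{3/16}Z_x^\pi(b/8)$ and $Z_x^{\rho'}(b)\ge e^{-3/2}Z_x^\pi(2b)$. Combining these estimates with (10), (11) and $\sqrt{8/b}\le5\sigma$,

$$
\mathbb E\log\frac{Z^\rho_X(b/4)}{Z^\rho_X(b)}\le K(2b)-K(b/8)+3\le I(8b)-I(b/8)+3\le4b\operatorname{mmse}(5\sigma)+3 .
$$

By (14), $S(\rho,b)\le\frac{64}3\big(\operatorname{mmse}(5\sigma)+2\sigma^2\big)$.

**The empirical objective is uniformly accurate.** Subtracting $\frac12\|\xi\|^2$ from the integrand of (1) does not change the empirical minimizer. It leaves

$$
W_f=\tfrac12\|f(Y)-X\|^2-\langle\xi,f(Y)-X\rangle+\sigma^2\|Jf[Y]\|_*,
$$

whose mean is $\frac12\operatorname{risk}(f)+\Delta(f)$. Each $f\in\mathcal H$ takes values in the convex hull of its atoms $a_j$, so

$$
|W_f|\le3D^2+\max_{j\le M}|\langle\xi,a_j-X\rangle| .
$$

By Lemma A.1, each inner product is sub-Gaussian with parameter $2D\sigma$. Since $\sigma\le D$, the variable $W_f$ has sub-Gaussian norm at most $CD^2\sqrt{\log(2M)}$. Also $\log|\mathcal H|\le3nM\log(3D/\sigma)$.

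Let $\Gamma$ be the largest absolute deviation, over $f\in\mathcal H$, between the sample mean of $W_f$ and its expectation. Hoeffding's inequality for sub-Gaussian variables and a union bound give

$$
\mathbb E\,\Gamma\le CD^2\sqrt{\frac{nM\log(2M)\log(3D/\sigma)}N}.
$$

Finally, the minimality of $\hat f$, the inequality $\Delta\ge0$ and (8) imply

$$
\tfrac12\operatorname{risk}(\hat f)\le\tfrac12\operatorname{risk}(\phi)+\Delta(\phi)+2\Gamma\le S(\rho,b)+2\Gamma .
$$

Taking expectations completes the proof. ∎
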